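\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\np}{\mathbf{NP}}
\newcommand{\reach}{\twoheadrightarrow}
\newcommand{\avoid}{\not\twoheadrightarrow}
\newcommand{\val}{\mathit{val}}
\newcommand{\upw}{\mathit{up}}
\newcommand{\dnw}{\mathit{down}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Approximate Reachability in Augmented\\ Interval Markov Chains Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An augmented interval Markov chain (AIMC) confines each transition probability to an interval and may require some of these probabilities to coincide. Chonev, who introduced the model, placed its approximate reachability problem in $\np$ when the underlying graph is known and the non-zero probabilities are bounded away from zero. Without this assumption his upper bound was $\exists\re$, a class for which the exact problem is now known to be complete.

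We remove the assumption: approximate reachability is $\np$-complete for arbitrary AIMCs, with the error given in binary. The upper bound also holds for relative error. It extends to parametric Markov decision processes with adversarial actions, provided the transition probabilities are polynomials of degree at most two and form distributions throughout a given bounded polyhedral region. For the same models, limit-sure reachability is $\np$-complete. At degree three, approximation becomes at least as hard as comparing a sum of cube roots with an integer, and at degree four it is $\exists\re$-hard.
\end{abstract}

\section{Introduction}

The transition probabilities of a Markov chain used in verification are usually estimates. Interval Markov chains~\cite{JL91} reflect this by giving a range for each probability, so that one model stands for a whole family of chains. Often the same unknown quantity, such as the failure rate of a component, governs several transitions. To express this, Chonev~\cite{Cho17} introduced \emph{augmented interval Markov chains (AIMCs)}, in which designated transitions must have equal probability. The basic question is whether some chain in the family reaches a target with probability at least, or at most, a given threshold.

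Chonev proved that this problem lies in $\exists\re$ and is hard for $\np$ and for the square-root sum problem. Junges, Katoen, P\'erez and Winkler~\cite{JKPW21}, working with parametric Markov chains, later showed it to be $\exists\re$-complete. For the approximate problem, Chonev obtained membership in $\np$ when the structure is \emph{$\epsilon$-known}, that is, when the graph is fixed and its edge probabilities are bounded away from zero~\cite[Theorem~11]{Cho17}. This excludes even a transition free to range over $(0,1)$. For general AIMCs, the best bound we know of is still the one inherited from the exact problem, namely $\exists\re$, which was recently placed in the counting hierarchy~\cite{Mei26}.

There is a reason for the restriction. A cycle can turn the ratio of two tiny probabilities into a constant effect on the outcome, and every nearly optimal chain may then need exponentially many bits (Remark~\ref{rem:tiny}). One might expect this amplification to make approximation as hard as the exact problem. We show that it does not, unless $\np=\exists\re$.

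We prove three things. First, approximate reachability is in $\np$ for all AIMCs (Corollary~\ref{cor:aimc}). This is a special case of our main result, Theorem~\ref{thm:main}, which allows relative error, doubly exponentially small thresholds, several simultaneous requirements, and an adversary who chooses actions. It applies whenever the transition probabilities are polynomials of degree at most two which form distributions throughout a bounded polyhedral region. Second, for these models limit-sure reachability is in $\np$, and the optimal probability can be found to any relative error in polynomial time with an $\np$ oracle (Theorem~\ref{thm:limit}). Third, the two $\np$ bounds are tight (Theorem~\ref{thm:nphard}), while approximation is hard for the cube-root sum problem at degree three and for $\exists\re$ at degree four (Theorem~\ref{thm:degree}).

The closest earlier method is that of Frederiksen and Miltersen~\cite{FM13}, who approximate concurrent reachability games by guessing strategies in floating-point notation and applying a perturbation bound of Solan~\cite{Sol03}. We use both ideas. Their method would adapt readily to additive error for chains whose parameters are independent, unconstrained distributions. Asadi, Brice, Chatterjee and Thejaswini~\cite{ABCT25} used it to place the approximate constrained existence of stationary Nash equilibria in $\np^{\np}$, with the oracle checking all deviations. Our theorem lowers that bound to $\np$ (Remark~\ref{rem:nash}). Asadi and Chatterjee~\cite{AC26} handle subtraction in concurrent games by means of a power-series representation of numbers. On the qualitative side, limit-sure reachability is known to be $\np$-complete for memoryless policies under partial observation and the associated parametric chains~\cite{ACSS24}, and for team games~\cite{BHM26}. Both proofs use Puiseux series.

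Floating-point numbers behave badly under subtraction, and our problem involves subtraction in two places. The constraints of an AIMC may force a tiny probability to be a difference of large ones, so probabilities cannot be rounded one at a time. We round barycentric coordinates instead, chosen so that every transition polynomial has non-negative coefficients. Likewise, the Bellman inequalities which certify a bound against an adversary depend on tiny differences between values. We guess the order of the values, as Gimbert and Horn~\cite{GH08} do for simple stochastic games, and take the gaps between them as variables. What remains is a system of inequalities between polynomials with non-negative coefficients. Integer programming shows that such a system, if solvable, has a short approximate solution.

\section{Preliminaries}

Rational numbers are written in binary, and the \emph{size} of an object is the length of its encoding. A promise problem is in $\np$ if some nondeterministic polynomial-time algorithm answers correctly on all inputs satisfying the promise.

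\subsection{Markov chains}

A \emph{Markov chain} $M=(V,\delta)$ has a finite vertex set $V$ and a probability distribution $\delta(u,\cdot)$ on $V$ for each $u\in V$. Its \emph{structure} is the graph of transitions with positive probability. We write $s\reach t$ for the event that the run from $s$ visits $t$, and $s\avoid t$ for its complement. By an \emph{event} we always mean one of these two kinds.

An \emph{AIMC} $\mathcal{M}=(V,\Delta,C)$ assigns to each pair of vertices an interval $\Delta(u,v)\subseteq[0,1]$ with rational endpoints, each open or closed, and lists a set $C$ of pairs of transitions. A chain $(V,\delta)$ \emph{refines} $\mathcal{M}$ if every $\delta(u,v)$ lies in $\Delta(u,v)$ and the transitions paired in $C$ have equal probabilities.

In the \emph{approximate reachability problem} of~\cite{Cho17}, the input is an AIMC, vertices $s,t$, rationals $\tau\in[0,1]$ and $\varepsilon>0$, and a relation $\geq$ or $\leq$. For $\geq$, one must accept if $\pr^M(s\reach t)>\tau+\varepsilon/2$ for some refinement $M$, and reject if $\pr^M(s\reach t)<\tau-\varepsilon/2$ for all of them. The case of $\leq$ is symmetric.

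We need a standard perturbation bound (compare~\cite{Sol03}).

\begin{lemma}\label{lem:perturb}
Let $M=(V,\delta)$ and $M'=(V,\delta')$ have $n$ vertices, and let $\kappa\geq1$ satisfy $\delta/\kappa\leq\delta'\leq\kappa\delta$ entrywise. Then for every event $E$,
\[
\kappa^{-2n}\,\pr^M(E)\leq\pr^{M'}(E)\leq\kappa^{2n}\,\pr^M(E).
\]
\end{lemma}
\begin{proof}
The chains have the same structure. Let $T$ consist of $t$ and the vertices with no path to $t$. The claim is trivial if $s\in T$. Otherwise, call a choice of one successor for each vertex outside $T$ a \emph{forest} if it creates no cycle or self-loop. Its weight is the product of the chosen transition probabilities.

As $T$ is reachable from every vertex, the forest formula~\cite[Chapter~6, Section~3]{FW12} applies. It states that the run from $s$ first enters $T$ at $w$ with probability equal to the total weight of the forests leading $s$ to $w$, divided by the total weight of all forests. The two events correspond to $w=t$ and $w\neq t$, and passing from $M$ to $M'$ changes each weight by a factor between $\kappa^{-n}$ and $\kappa^n$.
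\end{proof}

\subsection{Decision processes}

A \emph{Markov decision process} has a finite non-empty set $A_u$ of actions at each vertex $u$, these sets being disjoint, and a distribution $\delta(a,\cdot)$ on $V$ for each action $a$. A \emph{policy} $\sigma$ picks one action at each vertex and so determines a Markov chain. Allowing memory or randomisation would not change the least or greatest probability of an event~\cite[Section~10.6]{BK08}.

Fix a target $t$. Let $Z_t$ be the set of vertices from which some policy reaches $t$ with probability zero. It is the largest subset of $V\setminus\{t\}$ in which every vertex has an action that surely stays in the subset. Hence it can be computed in polynomial time from the supports of the distributions alone.

For $h:V\to[0,1]$ with $h(t)=1$, the \emph{drift} of $a\in A_u$ is
\[
\sum_{v\in V}\delta(a,v)\bigl(h(v)-h(u)\bigr).
\]
Call $h$ an \emph{upper potential} if all actions at vertices other than $t$ have drift at most $0$. Call it a \emph{lower potential} if all these actions have drift at least $0$ and $h$ vanishes on $Z_t$.

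\begin{lemma}\label{lem:potential}
\begin{enumerate}
\item The function $u\mapsto\max_\sigma\pr^\sigma(u\reach t)$ is an upper potential, and $u\mapsto\min_\sigma\pr^\sigma(u\reach t)$ is a lower potential.
\item For all $s$ and $\sigma$, we have $\pr^\sigma(s\reach t)\leq h(s)$ if $h$ is an upper potential, and $\pr^\sigma(s\reach t)\geq h(s)$ if $h$ is a lower potential.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from the Bellman equations~\cite[Section~10.6]{BK08}. For the second, let $X_0,X_1,\dots$ be the run from $s$ under $\sigma$, stopped at $t$. An upper potential satisfies $h(s)\geq\mathbb{E}\,h(X_i)\geq\pr(X_i=t)$, and we let $i\to\infty$. A lower potential satisfies $h(s)\leq\mathbb{E}\,h(X_i)$. Almost every run missing $t$ ends in a bottom strongly connected component without $t$, and such a component lies in $Z_t$. Thus $\mathbb{E}\,h(X_i)\to\pr^\sigma(s\reach t)$.
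\end{proof}

\subsection{Parametric processes}

A \emph{region} $R\subseteq\re^k$ is given by a list of strict and non-strict rational linear inequalities, which includes upper and lower bounds on every coordinate. Making all the inequalities non-strict gives a polytope $\overline R$.

A \emph{parametric process} consists of vertices and actions as above, a region $R$, and a \emph{transition polynomial} $q_{a,v}\in\rat[x_1,\dots,x_k]$ for each action $a$ and vertex $v$. It is part of the definition, and hence a promise on inputs, that $(q_{a,v}(x))_{v\in V}$ is a distribution for every $a$ and every $x\in R$. The \emph{degree} of the process is the largest degree of a transition polynomial. We write $\pr^{x,\sigma}$ for probabilities in the chain determined by $x$ and $\sigma$.

An AIMC is a parametric process of degree one with one action per vertex. Its parameters are the transition probabilities, and $R$ is cut out by the intervals, the equality constraints and the row sums. In this case the promise holds automatically.

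A \emph{requirement} is a triple $(E,\sim,\tau)$, where $E$ is an event, ${\sim}\in\{\geq,\leq\}$ and $\tau>0$. The threshold is given as $c\,2^b$ with $c$ rational and $b$ an integer in binary, so it may be doubly exponentially small. A point $x\in R$ \emph{meets} the requirement if
\[
\pr^{x,\sigma}(E)\sim\tau\quad\text{for every policy }\sigma.
\]
It \emph{$\varepsilon$-meets} the requirement if this holds with $\tau$ replaced by $\tau/(1+\varepsilon)$ in the case of $\geq$, and by $(1+\varepsilon)\tau$ in the case of $\leq$.

\subsection{Polyhedra}

The following facts can be found in~\cite[Chapters~7, 8, 10 and~17]{Sch86}.

\begin{theorem}\label{thm:poly}
Let $\Pi=\{x\in\re^k:Ax\leq b\}$ be non-empty, where $A,b$ are rational and have total size $L$.
\begin{enumerate}
\item The vertices of $\Pi$ have size polynomial in $L$. If $\Pi$ is bounded, each of its points is a convex combination of at most $k+1$ vertices.
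\item If $\Pi$ contains an integer point, it contains one of size polynomial in $L$.
\item Either $x_1$ has a minimum on $\Pi$, of size polynomial in $L$, or there is an integer vector $r$ with $Ar\leq0$ and $r_1<0$.
\end{enumerate}
\end{theorem}

\subsection{Existential theory of the reals}

The class $\exists\re$ consists of the problems reducible in polynomial time to the truth of existential sentences over the ordered field $\re$. We use it only for lower bounds, through the following result of~\cite{AAM22}.

\begin{theorem}\label{thm:inv}
It is $\exists\re$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.
\end{theorem}

\section{Inequalities without subtraction}

In this section we deal with the numerical part of the problem. A \emph{positive system} $S$ is a list of inequalities $f_j(y)\geq g_j(y)$ in variables ranging over the strictly positive reals. Here $f_j,g_j$ are polynomials of degree at most three, possibly zero, with non-negative coefficients given in the form $c\,2^b$. For $\eta>0$, the \emph{relaxation} $S_\eta$ consists of the inequalities $(1+\eta)f_j(y)\geq g_j(y)$.

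We begin with a gap argument of the kind used in~\cite{CKS99} to evaluate the sign of a sparse polynomial.

\begin{lemma}\label{lem:sign}
Let $c_1,\dots,c_N$ and $d_1\geq\dots\geq d_N$ be integers, and let $K$ be the least positive integer with $\sum_i|c_i|<2^K$. The sign of $\sum_ic_i2^{d_i}$ is determined by the $c_i$ and the numbers $\min(d_i-d_{i+1},K)$. It can be computed in polynomial time when all the integers are given in binary.
\end{lemma}
\begin{proof}
Cut the sum into blocks wherever $d_i-d_{i+1}\geq K$. A block with least exponent $d$ contributes $I\,2^d$, where $I$ is an integer of $O(NK)$ bits determined by the coefficients and gaps within the block. All later terms together have absolute value less than $2^K2^{d-K}=2^d$. The sign is therefore that of the first non-zero $I$, or zero if there is none.
\end{proof}

\begin{theorem}\label{thm:positive}
Consider inputs consisting of a positive system $S$ and a rational $\eta\in(0,1]$, of total size $L$.
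\begin{enumerate}
\item There is a nondeterministic polynomial-time algorithm which accepts if $S$ has a solution, and accepts only if $S_\eta$ has a solution.
\item There is a polynomial $\pi_0$ such that, if $S$ has a solution with $y_1\leq2^{-2^{\pi_0(L)}}$, then $S_\eta$ has solutions with $y_1$ arbitrarily small.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p$ be the least positive integer with $(1+2^{-p})^3\leq1+\eta$. Given a solution $y$ of $S$, round each coordinate down to $\hat y_i=m_i2^{\hat e_i}$, where $m_i,\hat e_i$ are integers, $2^p\leq m_i<2^{p+1}$, and
\[
\hat y_i\leq y_i\leq(1+2^{-p})\hat y_i.
\]
As the coefficients are non-negative,
\[
(1+\eta)f_j(\hat y)\geq f_j(y)\geq g_j(y)\geq g_j(\hat y),
\]
so $\hat y$ solves $S_\eta$. The $m_i$ have polynomial size, but we have no bound yet on the exponents.

Keep the $m_i$ fixed and substitute $y_i=m_i2^{e_i}$, with $e$ an unknown integer vector. After clearing denominators, each inequality of $S_\eta$ takes the form
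\[
\sum_ic_i2^{d_i(e)}\geq0.
\]
The $c_i$ are integers of polynomial size independent of $e$, and the $d_i$ are affine functions with integer coefficients of polynomial size. Order the terms so that $d_i(\hat e)$ is non-increasing, and take $K$ as in Lemma~\ref{lem:sign}. For consecutive terms, put $D_i=d_i(\hat e)-d_{i+1}(\hat e)$ and impose the constraint
\begin{align*}
d_i(e)-d_{i+1}(e)&=D_i&&\text{if }D_i<K,\\
d_i(e)-d_{i+1}(e)&\geq K&&\text{otherwise.}
\end{align*}
Doing this for every inequality defines a polyhedron $\Pi$ which contains $\hat e$. Its description has size polynomial in $L$, however large $\hat e$ is. By Lemma~\ref{lem:sign}, every integer point of $\Pi$ gives a solution of $S_\eta$.

By Theorem~\ref{thm:poly}(2), one of these points has polynomial size. The algorithm guesses the $m_i$ and a vector $e$ of polynomial size, and tests $S_\eta$ exactly using Lemma~\ref{lem:sign}. This proves the first part.

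For the second, use Theorem~\ref{thm:poly}(3) to choose $\pi_0$ so that the minimum of $e_1$ on any such $\Pi$, if it exists, exceeds $-2^{\pi_0(L)}$. The hypothesis on $y_1$ gives $\hat e_1\leq-2^{\pi_0(L)}$, so there is no minimum. Hence there is an integer vector $r$ with $r_1<0$ such that $\hat e+jr\in\Pi$ for all $j\in\mathbb{N}$. These points give the required solutions.
\end{proof}

\section{Barycentric coordinates}

Our next task is to remove subtraction from the transition polynomials. Throughout this section we fix a parametric process of degree at most two.

For $q(x)=x^\top Ax+b^\top x+c$ with $A$ symmetric, put
\[
\tilde q(y,z)=y^\top Az+\tfrac12b^\top(y+z)+c.
\]
This function is symmetric and affine in each argument. It satisfies $\tilde q(y,y)=q(y)$ and
\begin{equation}\label{eq:polar}
\tilde q(y,z)=q(y)+\tfrac12\nabla q(y)^\top(z-y).
\end{equation}

\begin{definition}
A \emph{frame} is a list of rational points $z_1,\dots,z_r\in\overline R$ whose average lies in $R$, such that $\tilde q(z_i,z_j)\geq0$ for all $i,j$ and every transition polynomial $q$.
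\end{definition}

Whether a list is a frame can be checked in polynomial time. The sign condition is the one used by Bundfuss and D\"ur~\cite{BD08} to certify copositivity on a simplex. Given a frame and a vector $\lambda$ of $r$ positive weights, define
\begin{align*}
x(\lambda)&=\frac{\sum_i\lambda_iz_i}{\sum_i\lambda_i},\\
W_{a,v}(\lambda)&=\sum_{i,j}\tilde q_{a,v}(z_i,z_j)\lambda_i\lambda_j.
\end{align*}
The polynomial $W_{a,v}$ has non-negative coefficients, and
\begin{equation}\label{eq:weights}
q_{a,v}(x(\lambda))=\frac{W_{a,v}(\lambda)}{(\sum_i\lambda_i)^2}.
\end{equation}
In particular, the supports of the distributions at $x(\lambda)$ do not depend on $\lambda$.

\begin{lemma}\label{lem:inside}
Let $z_1,\dots,z_r\in\overline R$. If one convex combination of these points with positive coefficients lies in $R$, then all of them do. In particular, $x(\lambda)\in R$ for every frame and all positive $\lambda$.
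\end{lemma}
\begin{proof}
All the combinations lie in $\overline R$. If $\ell(x)>0$ is a strict inequality defining $R$, then $\ell(z_i)\geq0$ for all $i$. So a combination with positive coefficients satisfies it exactly when some $\ell(z_i)$ is positive.
\end{proof}

We now show that frames of polynomial size cover $R$. For degree one, and hence for AIMCs, this is immediate from Theorem~\ref{thm:poly}(1): write a point as a combination of vertices of $\overline R$ and note that $\tilde q(y,z)=(q(y)+q(z))/2$. Degree two needs the following lemma.

\begin{lemma}\label{lem:one}
Let $q$ be a rational polynomial of degree at most two which is non-negative on $\overline R$. Every $x\in\overline R$ lies in the convex hull of at most $k+1$ rational points $w_i\in\overline R$ such that $\tilde q(w_i,w_j)\geq0$ for all $i,j$. Their size is polynomial in the sizes of $q$ and $R$.
\end{lemma}
\begin{proof}
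We first recall, following Vavasis~\cite{Vav90}, why $q$ has a minimiser of polynomial size on each non-empty face $F$ of $\overline R$. Take any minimiser $z$ on $F$. Let $G\subseteq F$ be the smallest face containing $z$, and let $U$ be the linear space parallel to $G$. Since $z$ is in the relative interior of $G$, it belongs to
\[
G'=\{y\in G:\nabla q(y)\perp U\}.
\]
The gradient is affine, so $G'$ is a polytope with a description of polynomial size. For $y\in G'$,
\[
q(y)-q(z)=\tfrac12\bigl(\nabla q(y)+\nabla q(z)\bigr)^\top(y-z)=0.
\]
Thus any vertex of $G'$ is a minimiser of polynomial size.

Now start from $x^{(1)}=x$. Given $x^{(i)}$, let $F_i$ be the smallest face containing it, and let $w_i$ be a minimiser of $q$ on $F_i$ of polynomial size. If $w_i=x^{(i)}$, stop. Otherwise, let $x^{(i+1)}$ be the last point of $F_i$ on the ray from $w_i$ through $x^{(i)}$. This point is on the relative boundary of $F_i$, so $F_{i+1}$ is a proper face of $F_i$. The procedure therefore produces at most $k+1$ points $w_i$. Each $x^{(i)}$ before the last lies between $w_i$ and $x^{(i+1)}$, so $x$ is in their convex hull.

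Finally, let $i\leq j$. Then $w_j\in F_i$, and $w_i$ minimises $q$ on this convex set, so $\nabla q(w_i)^\top(w_j-w_i)\geq0$. By~\eqref{eq:polar}, $\tilde q(w_i,w_j)\geq q(w_i)\geq0$.
\end{proof}

\begin{lemma}\label{lem:frame}
Every $x\in R$ equals $x(\lambda)$ for some frame of polynomial size and some positive real weights $\lambda$.
\end{lemma}
\begin{proof}
The open segment from $x$ to any point of $\overline R$ lies in $R$. By continuity, each transition polynomial $q$ is non-negative on $\overline R$. Let $w^q_1,w^q_2,\dots$ be the points given by Lemma~\ref{lem:one} for $q$ and $x$.

Consider the tuples $(y,(\mu^q)_q)$ in which each $\mu^q$ is a probability vector and $y=\sum_i\mu^q_iw^q_i$ for every $q$. They form a polytope with a description of polynomial size, and one of them has first component $x$. By Theorem~\ref{thm:poly}(1), this tuple is a convex combination, with positive coefficients $\lambda_i$, of polynomially many vertices of polynomial size. Let $z_1,\dots,z_r$ be their first components, so that $x=\sum_i\lambda_iz_i$.

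For each $q$, all the $z_i$ lie in the convex hull of the points $w^q_l$. Hence they lie in $\overline R$, and $\tilde q(z_i,z_j)\geq0$ because $\tilde q$ is affine in each argument. Their average lies in $R$ by Lemma~\ref{lem:inside}.
\end{proof}

\section{Approximate case}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a nondeterministic polynomial-time algorithm which takes a parametric process of degree at most two, a list of requirements and a rational $\varepsilon\in(0,1]$, and has the following properties.
\begin{enumerate}
\item If some $x\in R$ meets all the requirements, it accepts.
\item If it accepts, some $x\in R$ $\varepsilon$-meets all the requirements.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n=|V|$ and $\eta=\varepsilon/(4n+2)$, so that
\begin{equation}\label{eq:eta}
(1+\eta)^{2n+1}\leq\exp(\varepsilon/2)\leq1+\varepsilon.
\end{equation}
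Requirements of the forms $(s\reach t,\geq,\tau)$ and $(s\avoid t,\leq,\tau)$ bound the probability of reaching $t$ from below. We call them \emph{lower} requirements, and the other two forms \emph{upper} requirements.

The algorithm guesses a frame of the size given by Lemma~\ref{lem:frame} and checks it. The frame determines the supports of all distributions, and hence the sets $Z_t$. The algorithm then builds a positive system $S$. The weights $\lambda$ are variables shared by all the requirements, and each requirement $(E,\sim,\tau)$, with source $s$ and target $t$, contributes further variables and inequalities as follows.

Guess $m\in\{1,\dots,n\}$ and a ranking $\rho:V\to\{0,\dots,m\}$ with $\rho(t)=m$. For a lower requirement, check that $\rho$ vanishes on $Z_t$. Introduce fresh variables $\gamma_1,\dots,\gamma_m$ and write
\[
\Gamma(i,j)=\sum_{i<l\leq j}\gamma_l,
\]
which is zero when $i\geq j$. These data describe the function
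\begin{equation}\label{eq:h}
h(u)=\frac{\Gamma(0,\rho(u))}{\Gamma(0,m)}.
\end{equation}
It takes values in $[0,1]$ and equals $1$ at $t$. For a lower requirement it vanishes on $Z_t$. For $u\neq t$ and $a\in A_u$, define
\begin{align*}
\upw(a)&=\sum_{v\in V}W_{a,v}(\lambda)\,\Gamma(\rho(u),\rho(v)),\\
\dnw(a)&=\sum_{v\in V}W_{a,v}(\lambda)\,\Gamma(\rho(v),\rho(u)).
\end{align*}
Both have degree at most three and non-negative coefficients. By~\eqref{eq:weights}, the drift of $a$ at the point $x(\lambda)$ is
\begin{equation}\label{eq:drift}
\frac{\upw(a)-\dnw(a)}{(\sum_i\lambda_i)^2\,\Gamma(0,m)}.
\end{equation}
Put $H=\Gamma(0,\rho(s))$ if $E$ is $s\reach t$, and $H=\Gamma(\rho(s),m)$ if $E$ is $s\avoid t$. Then $H/\Gamma(0,m)$ equals $h(s)$ or $1-h(s)$, respectively. Add to $S$ the inequality
\begin{equation}\label{eq:threshold}
H\sim\tau\,\Gamma(0,m)
\end{equation}
and, for each action $a$ at a vertex other than $t$,
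\begin{equation}\label{eq:balance}
\begin{aligned}
\upw(a)&\geq\dnw(a)&&\text{(lower requirement)},\\
\dnw(a)&\geq\upw(a)&&\text{(upper requirement)}.
\end{aligned}
\end{equation}
The system has polynomial size. The algorithm finishes by running the procedure of Theorem~\ref{thm:positive}(1) on $S$ and $\eta$.

For the first property, suppose $x$ meets all the requirements. Choose a frame and weights with $x=x(\lambda)$ by Lemma~\ref{lem:frame}. For each requirement, let $h$ be the lower or upper potential of Lemma~\ref{lem:potential}(1), according to its type. List the values of $h$, together with $0$, as
\[
0=h_0<h_1<\dots<h_m=1.
\]
Define $\rho$ by $h(u)=h_{\rho(u)}$, and set $\gamma_i=h_i-h_{i-1}>0$. This ranking passes the checks, and~\eqref{eq:h} recovers $h$. The inequalities~\eqref{eq:balance} hold by~\eqref{eq:drift}. Moreover, $H/\Gamma(0,m)$ equals $\pr^{x,\sigma}(E)$ for an extremal policy $\sigma$, so~\eqref{eq:threshold} holds too. Thus $S$ has a solution and the algorithm accepts.

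For the second property, suppose the algorithm accepts, and fix a solution of $S_\eta$. By Lemma~\ref{lem:inside}, $x=x(\lambda)$ lies in $R$. Write $\delta(a,v)=q_{a,v}(x)$, and consider one requirement with its function $h$ from~\eqref{eq:h}. This function need not be a potential for $\delta$, but we will show that it is one for a nearby process $\delta'$.

For each $u\neq t$ and $a\in A_u$, multiply some of the probabilities $\delta(a,v)$ by $1+\eta$: those with $\rho(v)>\rho(u)$ for a lower requirement, and those with $\rho(v)<\rho(u)$ for an upper one. Normalise to obtain a distribution $\delta'(a,\cdot)$. Leave the actions at $t$ unchanged. Each normalising sum lies in $[1,1+\eta]$, so
\[
\delta/(1+\eta)\leq\delta'\leq(1+\eta)\delta.
\]
In particular, $Z_t$ is unchanged. For a lower requirement, the drift of $a$ under $\delta'$ is a positive multiple of
\[
(1+\eta)\upw(a)-\dnw(a),
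\]
which is non-negative by the relaxation of~\eqref{eq:balance}. For an upper requirement it is a positive multiple of $\upw(a)-(1+\eta)\dnw(a)$, which is non-positive. Hence $h$ is a potential of the appropriate type for $\delta'$.

Let $\sigma$ be any policy, and let $p'$ be the probability of $E$ under $\delta'$ and $\sigma$. For each of the four forms of requirement, Lemma~\ref{lem:potential}(2) gives $p'\sim H/\Gamma(0,m)$. By the relaxation of~\eqref{eq:threshold}, $p'\geq\tau/(1+\eta)$ if $\sim$ is $\geq$, and $p'\leq(1+\eta)\tau$ otherwise. By Lemma~\ref{lem:perturb}, $\pr^{x,\sigma}(E)$ is within a factor $(1+\eta)^{2n}$ of $p'$. So by~\eqref{eq:eta}, $x$ $\varepsilon$-meets the requirement. The point $x$ is the same for all the requirements, which proves the second property.
\end{proof}

An accepting run exhibits $x$ as a weighted average of explicit rational points, with floating-point weights. This point satisfies the constraints of $R$ exactly, including the strict ones. Only the thresholds are relaxed.

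\begin{corollary}\label{cor:aimc}
The approximate reachability problem for arbitrary AIMCs is in $\np$.
\end{corollary}
\begin{proof}
Decreasing $\varepsilon$ if necessary, assume $\varepsilon\leq1$. Apply Theorem~\ref{thm:main} with threshold $\tau'=\tau+\varepsilon/4\in(0,2)$ and error $\varepsilon/8$. In an instance that must be accepted, some refinement meets the threshold $\tau'$. Conversely, acceptance yields a refinement with probability at least $\tau'-\varepsilon/4=\tau$ in the case of $\geq$, and at most $\tau'+\varepsilon/4=\tau+\varepsilon/2$ in the case of $\leq$. Neither is possible in an instance that must be rejected.
\end{proof}

\begin{remark}\label{rem:tiny}
The witness cannot in general be written out in binary, a phenomenon familiar from concurrent games~\cite{HKM09}. Let $x_0=1/2$ and $x_1,\dots,x_m\in(0,1)$. At a vertex $u_i$ with $i<m$, a fair coin selects either a path of two edges labelled $x_i$ leading to $u_{i+1}$, or one edge labelled $x_{i+1}$ leading to a sink. The complementary edges return to $u_i$. This AIMC has a fixed graph, and
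\[
\pr(u_0\reach u_m)=\prod_{i<m}\frac{x_i^2}{x_i^2+x_{i+1}}.
\]
The supremum is $1$, but a probability of $1/2$ already forces $x_{i+1}\leq x_i^2$ for all $i$, and hence $x_m\leq2^{-2^m}$.
\end{remark}

\begin{remark}\label{rem:nash}
The problem in~\cite{ABCT25} concerns a turn-based stochastic game with terminal payoffs in $[0,1]$ and an interval $I_i$ for each player $i$. One must accept if some stationary Nash equilibrium has its payoffs in the $I_i$, and reject if no stationary $\varepsilon$-equilibrium has its payoffs within $\varepsilon$ of them. That paper proves $\np$-hardness and membership in $\np^{\np}$. Membership in $\np$ follows from Theorem~\ref{thm:main}.

Indeed, take the stationary profile as the parameter. For each player $i$, make two copies of the game in which a terminal vertex leads to a target with probability equal to that player's payoff, and otherwise to a sink. In the second copy, let the moves of player $i$ be actions. Assume $\varepsilon\leq1$, put $\theta=\varepsilon/4$, and guess multiples $\tau_i\in[0,1]$ of $\theta$ such that $[\tau_i,\tau_i+\theta]$ intersects $I_i$. Require probability at least $\tau_i$ in the first copy (if $\tau_i>0$) and at most $\tau_i+\theta$ in the second. An exact equilibrium with payoffs in the $I_i$ meets these requirements for some guess. In a profile which $\theta$-meets them, player $i$ receives at least $\tau_i-\theta$ and can obtain at most $\tau_i+3\theta$. Such a profile is an $\varepsilon$-equilibrium with payoffs within $\varepsilon$ of the $I_i$.
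\end{remark}

\section{Limit-sure case and optimal values}

In this section we exploit the very small thresholds that Theorem~\ref{thm:main} allows. For a process with non-empty region and an event $E$, define
\begin{align*}
\val^+(E)&=\sup_{x\in R}\min_\sigma\pr^{x,\sigma}(E),\\
\val^-(E)&=\inf_{x\in R}\max_\sigma\pr^{x,\sigma}(E).
\end{align*}
For an AIMC these are the supremum and infimum over its refinements. The \emph{limit-sure problem} asks whether $\val^+(E)=1$. Remark~\ref{rem:tiny} shows that it differs from the qualitative problem of~\cite{Cho17}, in which probability $1$ must be attained.

\begin{lemma}\label{lem:gap}
There is a polynomial $\pi$ such that, for a process of size $L$ and degree at most two, each of $\val^+(E)$ and $\val^-(E)$ is either zero or at least $\theta=2^{-2^{\pi(L)}}$.
\end{lemma}
\begin{proof}
Consider the systems $S$ built in the proof of Theorem~\ref{thm:main} for the requirement $(E,\leq,\tau)$ and $\varepsilon=1$, but treat $\tau$ as an additional variable. They are still positive systems, of size polynomial in $L$. Choose $\pi$ so that Theorem~\ref{thm:positive}(2) applies to any of their solutions with $\tau\leq\theta$.

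If $\val^-(E)<\theta$, then some $x$ meets $(E,\leq,\theta)$, so one of these systems has a solution with $\tau=\theta$. Its relaxation then has solutions with $\tau$ arbitrarily small. By the proof of Theorem~\ref{thm:main}, each gives a point $x\in R$ with $\max_\sigma\pr^{x,\sigma}(E)\leq2\tau$. Hence $\val^-(E)=0$.

If $\val^+(E)>0$, take $x$ with $\pr^{x,\sigma}(E)>0$ for all $\sigma$, and let $x'$ be the average of a frame for $x$ of polynomial size. The points $x$ and $x'$ give the same supports, so each $\pr^{x',\sigma}(E)$ is positive. It is also a rational of polynomial size, being obtained from a linear system of polynomial size. After enlarging $\pi$ if necessary, it is at least $\theta$.
\end{proof}

\begin{theorem}\label{thm:limit}
For parametric processes of degree at most two with non-empty region, the following hold.
\begin{enumerate}
\item The limit-sure problem is in $\np$.
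\item Given a rational $\varepsilon\in(0,1]$, a polynomial-time algorithm with an $\np$ oracle can decide whether $\val^+(E)$ is zero and, if not, compute a number $c\,2^b$ within a factor $1+\varepsilon$ of it. The same holds for $\val^-(E)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E'$ be the complement of $E$, so that $\val^+(E)=1$ exactly when $\val^-(E')=0$. Run the algorithm of Theorem~\ref{thm:main} on $(E',\leq,\theta/4)$ with error $1$. The threshold has an encoding of polynomial size. If $\val^-(E')=0$, the algorithm accepts. If it accepts, then $\val^-(E')\leq\theta/2$, and this value is zero by Lemma~\ref{lem:gap}.

For the second part, take the least $p$ with $2^{-p}\leq\varepsilon/3$. Consider the thresholds $m2^e\in[\theta/4,4]$ with $m,e$ integers and $2^p\leq m<2^{p+1}$. They can be indexed in increasing order with polynomially many bits, and neighbours differ by a factor of at most $1+\varepsilon/3$. The oracle tells us whether the algorithm accepts a given threshold with error $\varepsilon/3$.

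For $v=\val^-(E)$, use the relation $\leq$. The threshold $4$ is accepted, and $\theta/4$ is accepted exactly when $v=0$. If $v>0$, bisection finds neighbours $\tau<\tau'$ with $\tau$ rejected and $\tau'$ accepted. (The answers need not be monotone for this.) Then
\[
\tau\leq v\leq(1+\varepsilon/3)\tau'\leq(1+\varepsilon)\tau.
\]
For $v=\val^+(E)$, use the relation $\geq$. Now $4$ is rejected, and $\theta/4$ is accepted exactly when $v>0$. In that case bisection finds neighbours $\tau<\tau'$ with $\tau$ accepted and $\tau'$ rejected, so $\tau/(1+\varepsilon/3)\leq v\leq\tau'\leq(1+\varepsilon/3)\tau$.
\end{proof}

\section{Hardness of approximation}

It remains to see how far the upper bounds could be improved. Hardness for $\np$ of the qualitative and strict-threshold problems is shown in~\cite{Cho17,JKPW21}. For completeness, we give a reduction in the same spirit which produces a gap.

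\begin{theorem}\label{thm:nphard}
The approximate reachability problem and the limit-sure problem for AIMCs are $\np$-complete. The former is hard even for $\tau=\varepsilon=1/2$ and $\epsilon$-known structure.
\end{theorem}
\begin{proof}
Membership follows from Corollary~\ref{cor:aimc} and Theorem~\ref{thm:limit}. For hardness, take a 3-CNF formula with $k$ clauses, each on three distinct variables. Give each variable a parameter $x_i\in[\beta,1-\beta]$, and give its two literals the values $x_i$ and $1-x_i$.

The initial vertex $s$ moves to a sink $t$ with probability $1/(1+4k)$, and to the first vertex of each clause with probability $4/(1+4k)$. A clause has one vertex for each literal. This vertex returns to $s$ with probability equal to the value of the literal. Otherwise it moves to the next vertex of the clause, or to a second sink if it is the last. Equality constraints tie together the edges labelled $x_i$. Then
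\[
\pr(s\reach t)=\frac1{1+4w(x)},
\]
where $w(x)$ is the expected number of violated clauses when the variables are set to true independently with probabilities $x_i$.

If the formula is unsatisfiable, then $w\geq1$ and the probability is at most $1/5$. If it is satisfiable, some $x$ has $w(x)\leq k\beta$. For $\beta=1/(16k)$, the structure is $\epsilon$-known and this $x$ gives probability at least $4/5$. For $\beta=0$ it gives probability $1$, which proves hardness of the limit-sure problem.
\end{proof}

We turn to the restriction on the degree. The \emph{cube-root sum problem} asks whether $\sum_i\sqrt[3]{r_i}\geq k$ for given positive integers $r_1,\dots,r_m,k$. As with square roots, we know of no proof that it lies in $\np$.

\begin{theorem}\label{thm:degree}
Consider parametric processes with two vertices $s,t$ and one action at each. Distinguishing those in which $\pr^x(s\reach t)=0$ for some $x\in R$ from those in which $\pr^x(s\reach t)=1$ for all $x\in R$ is hard for the cube-root sum problem at degree three, and $\exists\re$-hard at degree four.
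\end{theorem}
\begin{proof}
Let $g$ be a polynomial of degree at most four which is non-negative on $R$. From its coefficients and the bounds on the coordinates, compute an integer $N>0$ with $g\leq N$ on $R$. Let $t$ be a sink, and let $s$ move to $t$ with probability $g/N$ and loop otherwise. The probability of $s\reach t$ is $0$ at the zeros of $g$ and $1$ elsewhere.

For degree four, let $R$ be the box of Theorem~\ref{thm:inv}, and let $g$ be the sum of the squared differences between the two sides of the equations.

For degree three, let $R$ be given by $0\leq x_i,y_i\leq r_i+k$ and $\sum_ix_i\geq k$, and put
\[
g=\sum_{i=1}^m\bigl(r_ix_i^3+y_i^3+r_i^2-3r_ix_iy_i\bigr).
\]
By the inequality of arithmetic and geometric means, each summand is non-negative and vanishes exactly when $r_ix_i^3=y_i^3=r_i^2$. This means $x_i=r_i^{1/3}$ and $y_i=r_i^{2/3}$. So $g$ has a zero in $R$ exactly when $\sum_i\sqrt[3]{r_i}\geq k$.
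\end{proof}

\begin{remark}
Theorem~\ref{thm:main} allows a binary exponent in the threshold. Unless $\np=\exists\re$, it cannot allow one in the error, even for AIMCs. Rescale the quartic $g$ above to a non-zero integer polynomial on a unit cube. By~\cite[Theorem~1]{JPT13}, its minimum is either zero or at least $2^{-2^l}$, for an $l$ polynomial in its size. The construction of~\cite[Remark~7]{Cho17}, applied to $-g$, gives an AIMC with reachability probability $(B-g(x))/N$ for some positive rationals $B,N$. Testing this against the threshold $B/N$ with relative error at most $2^{-2^l}/B$ decides whether $g$ has a zero.
\end{remark}

\end{document}
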